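# Using one identity to bound the training error of output-code boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Schapire's bound on the training error of AdaBoost.OC, the multiclass algorithm that combines boosting with output codes. The bound is proved in full, for arbitrary colorings and arbitrary binary weak hypotheses, with ties counted as errors. The proof keeps the familiar plan of tracking a total weight, but uses no reduction to another algorithm, no convexity and no optimization. The reweighting factor is rewritten by an algebraic identity, after which the only estimate needed in each round is $s^2\le 1$ for $s\in\{-1,0,1\}$. The same identity, combined with the Cauchy–Schwarz inequality, gives a sharper bound for the unmodified algorithm.

## 1 INTRODUCTION

Boosting builds an accurate classifier from many inaccurate ones by repeatedly reweighting the training data. Output coding, due to Dietterich and Bakiri [1], handles $k$ classes by repeatedly splitting them into two groups. Schapire's AdaBoost.OC [6] does both in every round. Suppose that the split used in round $t$ separates a weighted fraction $U_t$ of the incorrect labels from the correct ones, and that the binary weak hypothesis has error $1/2-\gamma_t$. The main theorem of [6] states that the training error after $T$ rounds is at most

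$$(k-1)\prod_{t=1}^T\sqrt{1-4(\gamma_tU_t)^2}.$$

The original proof passes through two reductions. The algorithm is first shown to be an instance of AdaBoost.M2. Freund and Schapire [2] analyze AdaBoost.M2, in turn, by reducing it to binary AdaBoost on an artificial training set.

The later method of Schapire and Singer [7] avoids both reductions, and gives the simplest earlier proof that we know. It bounds the error by a product of normalization factors. To estimate each factor, it replaces the exponential function by a chord, using convexity, and evaluates the result at the minimizing coefficient.

In this paper, we replace that estimate by an identity. In each round, a correct label gains one vote on an incorrect label, loses one, or stays level with it. On these three values, the exponential reweighting factor *equals* a linear function divided by a square root. The mean of the linear function is known, and the square root is at least the per-round factor in Schapire's bound. The simplification is confined to this step: the plan of tracking a total weight comes from [2, 7].

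Section 2 gives the proof and then sharpens the bound. Section 3 compares the argument with earlier ones.

## 2 THE NEW PROOF

We are given examples $(x_1,y_1),\ldots,(x_m,y_m)$ with $x_i\in X$ and $y_i\in Y$, where $|Y|=k\ge2$. A *pair* is an $(i,\ell)$ with $1\le i\le m$ and $\ell\in Y\setminus\{y_i\}$, so there are $m(k-1)$ pairs. We write $[\![\pi]\!]$ for the indicator of a proposition $\pi$.

### 2.1 REVIEW OF ADABOOST.OC

Figure 1 shows the algorithm of [6], with its soft hypotheses written out in terms of $h_t$ and $\mu_t$. It maintains a distribution $\tilde D_t$ on pairs, and $\mathbf E_t$ denotes expectation under $\tilde D_t$.

---

Let $\tilde D_1$ be uniform on pairs. For $t=1,\ldots,T$:

- Choose a coloring $\mu_t:Y\to\{0,1\}$.
- Set $U_t=\mathbf E_t[\![\mu_t(y_i)\ne\mu_t(\ell)]\!]$.
- Set $D_t(i)=\frac1{U_t}\sum_{\ell\ne y_i}\tilde D_t(i,\ell)\,[\![\mu_t(y_i)\ne\mu_t(\ell)]\!]$.
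- Obtain a weak hypothesis $h_t:X\to\{0,1\}$, with error $\epsilon_t=\Pr_{i\sim D_t}[h_t(x_i)\ne\mu_t(y_i)]$.
- Set $L_t(i,\ell)=[\![h_t(x_i)\ne\mu_t(y_i)]\!]+[\![h_t(x_i)=\mu_t(\ell)]\!]$.
- Set $\tilde\epsilon_t=\frac12\mathbf E_t[L_t]$ and $\alpha_t=\frac12\ln\frac{1-\tilde\epsilon_t}{\tilde\epsilon_t}$.
- Let $\tilde D_{t+1}$ be the distribution proportional to $\tilde D_t\,e^{\alpha_tL_t}$.

Output $H_{\rm final}(x)=\arg\max_{\ell\in Y}V(x,\ell)$, where $V(x,\ell)=\sum_{t=1}^T\alpha_t[\![h_t(x)=\mu_t(\ell)]\!]$.

**Figure 1:** The algorithm AdaBoost.OC.

---

The *training error* is the fraction of indices $i$ for which some $\ell\ne y_i$ has $V(x_i,\ell)\ge V(x_i,y_i)$. Thus ties count as errors, as they do in [6]. We put $\gamma_t=1/2-\epsilon_t$ and make no assumption about its sign.

The formulas in Figure 1 are undefined in two boundary cases, neither of which causes difficulty.

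- If $U_t=0$, let $D_t$ be any distribution. The argument below applies unchanged.
- If $\tilde\epsilon_t$ is $0$ or $1$, then $\alpha_t=\pm\infty$, so we stop and let this round's signed vote decide. All pairs have positive weight, so $L_t$ is identically $0$ or identically $2$. In either case the signed vote favors $y_i$ over every other label, and the training error is zero.

We may therefore assume that $0<\tilde\epsilon_t<1$ for all $t$.

### 2.2 VOTES AND WEIGHTS

The unweighted vote that the correct label gains on $\ell$ in round $t$ is

$$s_t(i,\ell)=[\![h_t(x_i)=\mu_t(y_i)]\!]-[\![h_t(x_i)=\mu_t(\ell)]\!]=1-L_t(i,\ell).$$

This is $0$ when $y_i$ and $\ell$ have the same color. Otherwise it is $+1$ or $-1$, according as $h_t$ is right or wrong on the relabeled example $i$. Pairs with different colors have total probability $U_t$, and among them $i$ has distribution $D_t$. Hence

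$$r_t:=\mathbf E_t[s_t]=U_t(1-2\epsilon_t)=2\gamma_tU_t. \tag{1}$$

Since $\tilde\epsilon_t=(1-r_t)/2$, we have $|r_t|<1$ and $e^{-\alpha_t}=\sqrt{(1-r_t)/(1+r_t)}$. This gives the identity on which the proof rests:

$$e^{-\alpha_ts_t}=\sqrt{\frac{1-r_ts_t}{1+r_ts_t}}=\frac{1-r_ts_t}{\sqrt{1-r_t^2s_t^2}}. \tag{2}$$

The first equality is the formula for $e^{-\alpha_t}$ when $s_t=1$, its reciprocal when $s_t=-1$, and $1=1$ when $s_t=0$.

Now give each pair the weight $w_t=\exp\bigl(-\sum_{\tau\le t}\alpha_\tau s_\tau\bigr)$. Let $W_t$ be the total weight of all pairs, so that $W_0=m(k-1)$. The algorithm's update factor is $e^{\alpha_t}e^{-\alpha_ts_t}$, and the constant $e^{\alpha_t}$ cancels on normalizing. Thus $\tilde D_t=w_{t-1}/W_{t-1}$. By Eqs. (1) and (2), and because $s_t^2\le1$ and $1-r_ts_t>0$,

$$\frac{W_t}{W_{t-1}}=\mathbf E_t\!\left[\frac{1-r_ts_t}{\sqrt{1-r_t^2s_t^2}}\right]\le\frac{\mathbf E_t[1-r_ts_t]}{\sqrt{1-r_t^2}}=\sqrt{1-r_t^2}. \tag{3}$$

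Schapire's theorem now follows by counting.

**Theorem 1** (Schapire [6]). *For any colorings $\mu_1,\ldots,\mu_T$ and any binary weak hypotheses $h_1,\ldots,h_T$, the training error of AdaBoost.OC is at most*

$$(k-1)\prod_{t=1}^T\sqrt{1-4(\gamma_tU_t)^2}\;\le\;(k-1)\exp\left(-2\sum_{t=1}^T(\gamma_tU_t)^2\right).$$

**Proof.** The final weight of a pair is $w_T(i,\ell)=e^{V(x_i,\ell)-V(x_i,y_i)}$. Each misclassified example therefore has a pair of its own with weight at least $1$. So the number of errors is at most $W_T$, and Eq. (3) gives $W_T\le m(k-1)\prod_t\sqrt{1-r_t^2}$. Divide by $m$ and substitute $r_t=2\gamma_tU_t$. The second inequality is $1-x\le e^{-x}$. ∎

### 2.3 SHARPENING THE BOUND

The proof of Theorem 1 is complete, and this section is not needed for it.

Eq. (3) is lossy only on the pairs with $s_t=0$, which have probability $1-U_t$. Because Eq. (2) is exact, some of this loss can be recovered. Checking the three values of $s_t$ shows that

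$$\frac{1-r_t^2}{1+r_ts_t}=1-r_ts_t-r_t^2(1-s_t^2).$$

Apply the Cauchy–Schwarz inequality to the middle expression in Eq. (2). Since $\mathbf E_t[s_t]=r_t$ and $\mathbf E_t[s_t^2]=U_t$, we obtain

$$\left(\frac{W_t}{W_{t-1}}\right)^2\le\mathbf E_t[1-r_ts_t]\;\mathbf E_t\!\left[\frac1{1+r_ts_t}\right]=\mathbf E_t\!\left[\frac{1-r_t^2}{1+r_ts_t}\right]=1-(2-U_t)\,r_t^2. \tag{4}$$

**Theorem 2.** *For any colorings $\mu_1,\ldots,\mu_T$ and any binary weak hypotheses $h_1,\ldots,h_T$, the training error of AdaBoost.OC is at most*

$$(k-1)\prod_{t=1}^T\sqrt{1-4(2-U_t)(\gamma_tU_t)^2}.$$

**Proof.** Use Eq. (4) in place of Eq. (3) in the proof of Theorem 1. ∎

Each factor is strictly smaller than its counterpart in Theorem 1 whenever $0<U_t<1$ and $\gamma_t\ne0$. For example, suppose that $U_t\ge1/2$ and $|\gamma_t|\ge\gamma$ in every round. The function $U^2(2-U)$ increases on $[0,1]$, so Theorem 2 bounds the training error by $(k-1)e^{-3\gamma^2T/4}$. Under the same assumptions, Theorem 1 gives $(k-1)e^{-\gamma^2T/2}$.

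## 3 COMPARISON WITH EARLIER PROOFS

Weighting pairs, and playing a small total weight against the large weight of a mistake, are ideas of Freund and Schapire [2]. Our exponential weights are those used for the ranking loss by Schapire and Singer [7]. The computation in Eq. (1) is equivalent to Eq. (4) of [6].

The closest earlier argument is that of [7]. Applied to $s_t$, it starts from the convexity inequality

$$e^{-\alpha s}\le\frac{1+s}{2}\,e^{-\alpha}+\frac{1-s}{2}\,e^{\alpha}\qquad(-1\le s\le1).$$

It then averages, substitutes the minimizing $\alpha$, and simplifies. At that $\alpha$, the right-hand side equals $(1-r_ts)/\sqrt{1-r_t^2}$. So the pointwise *inequality* inside Eq. (3) is not new, and it also underlies the linear update of Nock and Nielsen [4]. For margins in $\{-1,+1\}$, the related form $1/(1+r_ts)$ of AdaBoost's update appears in Rudin, Daubechies and Schapire [5].

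Our contribution is to observe that the margins of AdaBoost.OC satisfy the *equality* in Eq. (2), which reduces the whole estimate to $s_t^2\le1$. The saving over the proof in [6] is two reductions and the binary theorem behind them. The saving over the method of [7], which is already short, is modest: the convexity lemma and the evaluation of the chord bound disappear. The equality also retains the mass of the pairs with $s_t=0$, which the chord discards, and this yields Theorem 2. On the other hand, the chord bound covers real-valued weak hypotheses and Eq. (2) does not. Such hypotheses do not occur in AdaBoost.OC.

Guruswami and Sahai [3] improve on the bound of [6] by changing the voting coefficients, which gives the algorithm AdaBoost.ECC. Sun, Todorovic, Li and Wu [8] show that AdaBoost.OC is a shrinkage version of that algorithm. Theorem 2 concerns the original coefficients, and we do not know of an earlier statement of it.

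## 4 CONCLUSION

The training error bound for AdaBoost.OC follows from the mean of a three-valued margin, one identity, and a count of the pairs with weight at least one. The argument covers every sequence of colorings and binary weak hypotheses and relies on no earlier boosting theorem. One further application of the Cauchy–Schwarz inequality multiplies the $t$-th term in the exponent of the bound by $2-U_t$.
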